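# Linear Components in General Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Only one linear component can be separated from a dimension reduction model for the mean, because a sum of linear terms is linear. For the conditional distribution, unknown increasing transformations can stand between the linear components, which then no longer merge. We study the resulting layered model, allowing each link function to depend on $d$ indices of its own. The covariates are bounded, and the transformations have slopes bounded away from zero and infinity. The loss is the integrated squared error of the conditional distribution function over a bounded interval of responses. Let the links have smoothness $s$ in the indices and $t$ in the response. For $d\ge1$ and $t>1+s/d$, we prove that the minimax rate is $n^{-2s/(2s+d)}$ for any fixed number of layers, with no condition on identification or on the design density. For $d=0$ we assume Lipschitz derivatives, a positive noise density, well-conditioned directions, and a design density bounded below near one point. The risk is then $O(\log n/n)$ uniformly. Under an explicit identification condition as well, the conditional distribution and the central subspace are estimated at the root-$n$ rate in every structural dimension, and that dimension is selected consistently. The estimators use exhaustive search.

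**KEY WORDS:** Central subspace; Conditional distribution function; Identification; Minimax rate; Root-$n$ consistency; Transformation model.

## 1. INTRODUCTION

Let $Y$ be a response, $\mathbf X$ a $p$-dimensional covariate vector with law $P$, and $F(y|\mathbf x)=\Pr(Y\le y|\mathbf X=\mathbf x)$. General dimension reduction (Li 1991; Cook 1998) uses

$$\text{Model (A*):}\quad Y=m^*(\mathbf B^\top\mathbf X,\varepsilon),$$

where $\varepsilon$ is independent of $\mathbf X$. The smallest possible column space of $\mathbf B$ is the central subspace, and its dimension $d^*$ is the structural dimension. The model still leaves a $d^*$-dimensional smoothing problem.

For the regression mean, Xia (2008) removed one dimension from this problem by separating a linear component, as in $E(Y|\mathbf X)=\gamma^\top\mathbf X+G(\mathbf B^\top\mathbf X)$. That article closed by asking for a parallel specification of model (A*). We give such a specification and determine what it gains.

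The central subspace is unchanged by increasing transformations of $Y$, and a linear component should share this invariance. We therefore call $\gamma^\top\mathbf X$ a linear component if, for some increasing $G_1$, the variable $G_1(Y)-\gamma^\top\mathbf X$ depends on fewer indices than $Y$ does. This variable may in turn have a linear component after a second transformation. The two components cannot be added together, because a nonlinear function stands between them. Repeating the step, and letting each transformation depend on a few indices, gives

$$
\text{Model (B*):}\quad
\begin{aligned}
&z_0=y,\qquad z_j=G_j(z_{j-1},\mathbf B_j^\top\mathbf x)-\gamma_j^\top\mathbf x,\quad j=1,\dots,k,\\
&F(y|\mathbf x)=G_{k+1}(z_k,\mathbf B_{k+1}^\top\mathbf x).
\end{aligned}
$$

Each $\mathbf B_j$ is $p\times d$, and each link $G_j$ is increasing in its first argument. All links and directions are unknown. We call $d$ the *nonlinear dimension*. Model (A*) is the case $k=0$, $d=d^*$, but in general $d^*$ can be much larger than $d$.

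When $d=0$, all components are linear. With $H_j=G_j^{-1}$, the model reads

$$Y=H_1\big(\gamma_1^\top\mathbf X+H_2(\gamma_2^\top\mathbf X+\cdots+H_k(\gamma_k^\top\mathbf X+\varepsilon)\cdots)\big),\tag{1}$$

where $\varepsilon$ has the unknown distribution function $G_{k+1}$. An affine intermediate link would let two components merge, so identification needs some condition. We use the following.

**(N)** For $j=2,\dots,k$, there is no interval on which $1/G_j'(z)=c_0+c_1e^{c_2z}$ for constants $c_0,c_1,c_2$.

**Proposition 1.1 (Identification).** *Let $d=0$. Consider two sets of parameters, each with $k$ linearly independent unit directions and with links whose derivatives are positive and locally Lipschitz. Suppose they give the same $F$ on a nonempty open set of points $(y,\mathbf x)$, and the first satisfies (N). Then they have the same directions $\gamma_1,\dots,\gamma_k$ in the same order. Moreover, the gradients $\nabla_{\mathbf x}F$ on that set span the same $k$-dimensional space as these directions.*

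Thus $d^*=k$ in (1). Under the assumptions summarized in the abstract and listed in the Appendix, we have two main findings.

First, for $d\ge1$ the minimax rate in model (B*) is that of a single regression on $d$ known covariates (Theorem 5.1). The rate is unaffected by the number of layers, the structural dimension, and the additional argument of the links.

Second, model (1) can be estimated at the parametric rate under (N), although it contains $k+1$ unknown functions (Theorem 5.3). By contrast, if the noise in (1) is moved outside the links, the model contains the single-index regression model and has a nonparametric rate.

The closest earlier work concerns one transformation. Horowitz (1996) proved root-$n$ estimability of both unknown functions in (1) when $k=1$; see also Chen (2002). Chiappori, Komunjer, and Kristensen (2015) treated one unknown transformation together with a nonparametric regression function. For compositions of arbitrary depth, Horowitz and Mammen (2007), Baraud and Birgé (2014), and Schmidt-Hieber (2020) obtained rates in which every argument of a link counts. Their approach gives dimension $d+1$ here and never gives a parametric rate. In model (A*), the root-$n$ theory of Xia (2007) covers $d^*\le3$. Larger dimensions are usually handled by assuming more smoothness as the dimension grows (Ma and Zhu 2013). In (1), Lipschitz first derivatives suffice for every $d^*$.

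Several ideas in the proofs are borrowed. The correction in Section 3 is a one-step estimator in the sense of Le Cam. Measuring smooth transformations in a weak norm is related to Stéphanovitch, Aamari, and Levrard (2024), and the frequency argument follows the idea of paralinearization (Bony 1981). Shen and Meinshausen (2025) observed that noise placed inside a link permits extrapolation.

## 2. INITIAL ESTIMATORS

Let $(\mathbf X_i,Y_i)$, $i=1,\dots,n$, be a random sample. Fix a compact interval $I$ of positive length and put

$$\|f\|^2=\int\!\!\int_I f(y,\mathbf x)^2\,dy\,dP(\mathbf x).$$

Write $\theta$ for the links and directions together, $F_\theta$ for the corresponding conditional distribution function, and $\Theta$ for the class given by (C1)–(C3). A natural contrast is

$$\sum_i\int_I\{1(Y_i\le y)-F_\theta(y|\mathbf X_i)\}^2\,dy.\tag{2}$$

Up to a constant, the expectation of each term is $\|F_\theta-F\|^2$.

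The functions $F_\theta$ have a uniform $\epsilon$-net of log-cardinality $O(\epsilon^{-d/s-1/t})$ (Kolmogorov and Tikhomirov 1961). The initial estimator minimizes (2) over such a net, with $\epsilon^2$ of order

$$n^{-2/(2+d/s+1/t)}.\tag{3}$$

By Lemma A.1, its risk is at most of order (3). The term $1/t$ comes from the first argument of the links, and the refined estimators remove it.

## 3. REFINED ESTIMATORS

### 3.1 Models With Nonlinear Components

Let $d\ge1$. We estimate each band of frequencies in $y$ separately.

Choose a smooth compactly supported $\chi$ that equals 1 on $I$, and take Fourier series on an interval whose interior contains the support of $\chi$. For $M=1,2,4,\dots$, let $\Pi_M$ be the projection onto the frequencies $l$ with $M\le|l|<2M$. Include the constants in $\Pi_1$. Define

$$Z_{iM}=\Pi_M\{\chi\,1(Y_i\le\cdot)\},\qquad m_{M,\theta}(\mathbf x)=\Pi_M\{\chi F_\theta(\cdot|\mathbf x)\}.$$

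Then $m_{M,\theta}$ is the regression function of $Z_{iM}$.

Let $\mathcal N_M$ be a smallest $\epsilon_M$-net of $\{m_{M,\theta}:\theta\in\Theta\}$, drawn from that class, for the norm $\sup_{|\mathbf x|\le1}\|\cdot\|_{L^2(dy)}$. Here

$$\epsilon_M=n^{-s/(2s+d)}/(1+\log_2M).$$

Let $\hat m_M$ minimize $\sum_i\|Z_{iM}-g(\mathbf X_i)\|_{L^2(dy)}^2$ over $g\in\mathcal N_M$, and set

$$\hat F=\sum_{M\le n}\hat m_M.\tag{4}$$

Different bands may select different parameters.

### 3.2 Models With Linear Components Only

Let $d=0$ and $\Gamma=(\gamma_1,\dots,\gamma_k)$. Let $\Theta_0$ be the class given by (C1)–(C4), and let $\Theta_\Gamma$ be its subclass with directions $\Gamma$. For $\theta\in\Theta_\Gamma$, the vector $\mathbf z=(z_0,\dots,z_k)$ is a system of coordinates for $(y,\mathbf v)$, where $\mathbf v=\Gamma^\top\mathbf x$. Indeed,

$$y=z_0,\qquad v_j=G_j(z_{j-1})-z_j.\tag{5}$$

This change of coordinates preserves Lebesgue measure.

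Choose $R$ so that $|z_j(y,\mathbf x)|\le R$ for $y\in I$ and $|\mathbf x|\le1$. Choose $A$ so that $z_j([-A,A],0)\supset[-R,R]$. By (C2) and (C3), both can be chosen to work for all $j\le k$ and all $\theta$. With $L$ the constant in the assumptions, put $\rho=\{2L^2(L+1)\sqrt k\}^{-1}$.

Split the sample into three nearly equal parts. Let $\mathcal G$ be a maximal $n^{-1/2}$-separated set of admissible matrices $\Gamma$. Perform Steps 1–3 for each $\Gamma\in\mathcal G$.

**Step 1 (Initializing).** From the first part, compute the initial estimator $\bar F=F_{\bar\theta}$ over $\Theta_\Gamma$, with $[-A-1,A+1]$ in place of $I$. Use the coordinates $\mathbf z$ of $\bar\theta$. Let $Q$ be the union of the cubes with half-side $\rho$ and centers $\mathbf z(b,0)$, where $b$ runs through a fixed grid from $-A$ to $A$ with mesh at most $\rho L^{-k}$. Let $J_j$ be the projection of $Q$ onto the coordinate $z_{j-1}$. It is an interval containing $[-R,R]$.

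**Step 2 (Linear correction).** Let $\mathcal V$ consist of the functions

$$f=\sum_{j=1}^{k+1}W_j\,\delta_j(z_{j-1}),\qquad W_j=\prod_{i=j+1}^{k+1}\bar G_i'(z_{i-1}),\tag{6}$$

where $\delta_j$ is a step function on $n$ equal subintervals of $J_j$. From the second part, find $\hat f\in\mathcal V$ minimizing

$$\sum_i\int 1\{\mathbf z(y,\mathbf X_i)\in Q\}\,\{1(Y_i\le y)-\bar F(y|\mathbf X_i)-f(y,\mathbf X_i)\}^2\,dy.$$

**Step 3 (Projection).** Put $\|f\|_*^2=\sup_{|\mathbf x|\le1}\int_If^2\,dy$. In this norm, let $\hat F_\Gamma$ be the point nearest to $\bar F+\hat f$ in a finite $n^{-1/2}$-net drawn from $\{F_\theta:\theta\in\Theta_\Gamma\}$.

**Step 4 (Directions).** Let $\hat\Gamma\in\mathcal G$ minimize the contrast (2) of $\hat F_\Gamma$ on the third part. Set $\hat F=\hat F_{\hat\Gamma}$.

## 4. MODEL SELECTION

Competing specifications can be compared by evaluating (2) on held-out data. Suppose there are $N$ estimators, each truncated to $[0,1]$. By Lemma A.1, the selected one has risk at most three times the best risk plus $O\{\log(2N)/n\}$. Thus choosing $(k,d,s,t,L)$ from a fixed finite list does not change the risk bounds below.

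To estimate the structural dimension in (1), compute the estimator of Section 3.2 for each working dimension $q=1,\dots,p$. Let $CV(q)$ be its contrast averaged over the third part, and set

$$\hat k=\arg\min_q\{CV(q)+q(\log n)^2/n\}.$$

## 5. ASYMPTOTICS

Proofs are in the Appendix. Constants may depend on $p,k,d,s,t,L,I$ and on the function $\underline g$ in (C4). They do not depend on $n$ or $P$. Except in Theorem 5.3 and Corollary 5.1, they do not depend on $\theta$.

The first result shows that each frequency band has the entropy of a $d$-variate class, although the links have $d+1$ arguments.

**Proposition 5.1 (Entropy of a band).** *Suppose (C1)–(C3) hold, $d\ge1$, and $s/d<a<t-1$. For every $\epsilon\in(0,1]$, the class $\Theta$ can be partitioned into at most $\exp(C\epsilon^{-d/s})$ cells so that any $\theta,\bar\theta$ in the same cell satisfy*

$$\sup_{|\mathbf x|\le1}\|m_{M,\theta}(\mathbf x)-m_{M,\bar\theta}(\mathbf x)\|_{L^2(dy)}\le C\epsilon M^a\quad\text{for all }M.$$

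**Theorem 5.1 (Minimax rate).** *Suppose (C1)–(C3) hold, $1\le d\le p$, and $t>1+s/d$. The estimator (4) satisfies*

$$\sup_P\sup_{\theta\in\Theta}E\|\hat F-F_\theta\|^2\le Cn^{-2s/(2s+d)},$$

*where $P$ ranges over all laws on the unit ball. If $L\ge L_0(s,t,d)$, the same supremum is at least $cn^{-2s/(2s+d)}$ for every estimator.*

**Remark 5.1.** The layers may use unrelated index spaces, and the parameters need not be identified. The theorem is a dimensionality reduction principle in the sense of Stone (1985), in which the argument carrying the response is not counted.

**Remark 5.2.** For links with smoothness $s$ in all their arguments, the condition on $t$ holds when $d\ge2$ and $s>d/(d-1)$. For $d=1$ it requires $t>s+1$.

**Theorem 5.2 (Linear components only).** *Under (C1)–(C5), the estimator of Section 3.2 satisfies*

$$\sup_{\theta\in\Theta_0}E\|\hat F-F_\theta\|^2\le C\,\frac{\log n}{n}.$$

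**Theorem 5.3 (Root-$n$ consistency and selection).** *Suppose (C1)–(C5) hold and the true parameter $\theta_0$ is fixed and satisfies (N). Then*

$$\|\hat F-F_{\theta_0}\|+|\hat\Gamma-\Gamma_0|=O_P(n^{-1/2}),\qquad \Pr(\hat k=k)\to1.$$

**Remark 5.3.** The columns of $\hat\Gamma$ give a root-$n$ estimator of the central subspace for every $k\le p$. No linearity condition or smoothness of the design is needed. The smoothness required of the links does not grow with $k$.

**Corollary 5.1 (Links and extrapolation).** *Assume the conditions of Theorem 5.3. For every $R_0$ there is an $A_0$ such that the following holds when $I\supset[-A_0,A_0]$. After shifts of their arguments and values that leave $\hat F$ unchanged, the links of $\hat F$ have errors $O_P(n^{-1/2})$ in $L^2[-R_0,R_0]$. Also,*

$$\sup_{|\mathbf x|\le R_0}\int_{-R_0}^{R_0}\{\hat F(y|\mathbf x)-F_{\theta_0}(y|\mathbf x)\}^2dy=O_P(n^{-1}).$$

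The supremum includes points outside the support of the design.

## 6. EXAMPLES

In these examples the links are understood to satisfy the assumptions of the theorem being applied.

**Example 6.1 (One linear component).** The direct parallel of the model of Xia (2008) is

$$G_1(Y)=\gamma^\top\mathbf X+g(\mathbf B^\top\mathbf X,\varepsilon).$$

Here $k=1$ and $d=d^*-1$. For $d\ge1$, Theorem 5.1 shows that the specification saves exactly one dimension, and that the unknown $G_1$ has no cost in rate.

**Example 6.2 (Location, scale, and shape).** Let

$$G_1(Y)=\mu(\beta_1^\top\mathbf X)+\sigma(\beta_2^\top\mathbf X)\,h(\varepsilon,\beta_3^\top\mathbf X),$$

with all functions unknown. The structural dimension is generally 3, but $d=1$ and the rate is $n^{-2s/(2s+1)}$. It stays the same after any fixed number of further distortions, each governed by its own index.

**Example 6.3 (Survival times).** Chen and Jewell (2001) studied cumulative hazards of the form $\Lambda_0(\tau e^{-\gamma_1^\top\mathbf x})e^{-\gamma_2^\top\mathbf x}$ at time $\tau$. On the log-time scale this has the form (1) with $k=2$, with $G_1$ and $G_3$ known, and with $G_2(z)=\log\Lambda_0(e^z)$. Theorem 5.3 retains the root-$n$ rate when all three links are unknown. For a Weibull baseline, $G_2$ is affine and the directions are not identified. Theorem 5.2 still applies.

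## 7. CONCLUSION

General dimension reduction admits any number of linear components. Under our assumptions, the rate of estimation depends only on the number of indices that enter a single link. When there are none and the model is identified by (N), the rate is parametric.

Several questions remain open. The estimators search over large nets, and we do not provide a practical algorithm. We do not know whether the condition $t>1+s/d$ or the logarithm in Theorem 5.2 is necessary. We have not derived limit distributions, or root-$n$ estimators of the directions when $d\ge1$.

## APPENDIX: ASSUMPTIONS AND PROOFS

The $C^s$ norm bounds the derivatives up to order $\lceil s\rceil-1$, together with the Hölder constants of order $s-\lceil s\rceil+1$ of the highest ones. For a matrix, $|\cdot|$ is the largest singular value. We write $\lesssim$ for an inequality up to a constant. Fix $s>0$, $t>1$, and $L\ge1$.

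**(C1)** (Boundedness) $|\mathbf X|\le1$, $|\gamma_j|\le1$, and $|\mathbf B_j|\le1$.

**(C2)** (Smoothness) Each $G_j$ is defined on $\mathbb R\times[-1,1]^d$, and $|G_j(0,0)|\le L$. For all $z$ and $\mathbf u$,

$$\|G_j(z,\cdot)-G_j(z,0)\|_{C^s}\le L(1+|z|),\qquad\|\partial_zG_j(\cdot,\mathbf u)\|_{C^{t-1}}\le L.$$

**(C3)** (Monotonicity) $\partial_zG_j\ge1/L$ for $j\le k$, and each $G_{k+1}(\cdot,\mathbf u)$ is a distribution function.

**(C4)** (Linear components only) $d=0$, $t=2$, and $1\le k\le p$. The $\gamma_j$ are unit vectors, and the smallest singular value of $\Gamma$ is at least $1/L$. Also $G_{k+1}'\ge\underline g$ for a fixed positive continuous function $\underline g$.

**(C5)** (Design) On $\{|\mathbf x|\le1/L\}$, the law $P$ is at least $L^{-1}$ times Lebesgue measure.

Conditions (C4) and (C5) are used only for $d=0$.

**Lemma A.1.** *Let $(\mathbf X_i,Z_i)$ be iid, with $Z_i$ in a Hilbert space, and let $m(\mathbf X)=E(Z|\mathbf X)$. Suppose that $|Z-m(\mathbf X)|\le K$, that $|g-m|\le b$, and that $\operatorname{var}(\langle Z,h\rangle|\mathbf X)\le\sigma^2|h|^2$ for all $h$. Put $\tau=\sigma^2+b^2+bK$, $r_g^2=E|g(\mathbf X)-m(\mathbf X)|^2$, and*

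$$\Delta_n(g)=n^{-1}\sum_i\{|Z_i-g(\mathbf X_i)|^2-|Z_i-m(\mathbf X_i)|^2\}.$$

*Then, for $w\ge0$,*

$$\Pr\{|\Delta_n(g)-r_g^2|>r_g^2/2+w\}\le2\exp\{-cn(r_g^2+w)/\tau\}.\tag{A.1}$$

*A minimizer $\hat g$ of $\Delta_n$ over $N$ such functions satisfies $r_{\hat g}^2\le3\min_gr_g^2+4w$ with probability at least $1-2Ne^{-cnw/\tau}$. Hence $Er_{\hat g}^2\le3\min_gr_g^2+C\tau\log(2N)/n$.*

*Proof.* Each summand equals $|g-m|^2-2\langle Z-m,g-m\rangle$. It has mean $r_g^2$, absolute value at most $2\tau$, and second moment at most $8\tau r_g^2$. Bernstein's inequality gives (A.1). The rest follows by a union bound and integration in $w$. ∎

### Proof of Proposition 1.1

Mark the second set of parameters by tildes. We work on a small box in the coordinates (5) of the first set, and shrink the box when convenient. By the chain rule,

$$-\frac{\nabla_{\mathbf x}F}{\partial_yF}=\sum_{j=1}^k\omega_j\gamma_j=\sum_{j=1}^k\tilde\omega_j\tilde\gamma_j,\qquad \omega_j=\prod_{i\le j}\frac1{G_i'(z_{i-1})}.$$

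The function $\omega_j$ depends only on $z_0,\dots,z_{j-1}$. For $j\ge2$ it is not constant in $z_{j-1}$, by (N). Hence the $\omega_j$ are linearly independent, which proves the assertion about the span. It also follows that, for an invertible matrix $(\beta_{ij})$,

$$\tilde\omega_i=\sum_j\beta_{ij}\omega_j,\qquad\gamma_j=\sum_i\beta_{ij}\tilde\gamma_i.$$

Since $\tilde\omega_1$ depends only on $y$, we have $\beta_{1j}=0$ for $j\ge2$ and $\beta_{11}>0$. Thus $\gamma_2,\dots,\gamma_k$ and $\tilde\gamma_2,\dots,\tilde\gamma_k$ have the same span. For some linear form $\ell=\sum_{i\ge2}l_iv_i$,

$$\beta_{11}\tilde\gamma_1^\top\mathbf x=v_1+\ell,\qquad\beta_{11}\tilde z_1=z_1-\ell+\text{const}.$$

We show that $\ell=0$. This is trivial for $k=1$. For $k\ge2$, put $\mathbf z'=(z_2,\dots,z_k)$. By (5), $z_1-\ell=\alpha(z_1)-\mu(\mathbf z')$, where

$$\alpha(z)=z-l_2G_2(z),\qquad \mu=-l_2z_2+\sum_{i\ge3}l_iv_i.$$

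The function $\alpha$ is not constant, because $G_2$ is nowhere affine. If $\ell\ne0$, then $\mu$ is not constant either.

Now $\tilde\omega_2/\omega_1=\beta_{11}/\tilde G_2'(\tilde z_1)$ is a continuous function of $z_1-\ell$. It also equals $\beta_{21}+q(\mathbf z')/G_2'(z_1)$, where $q\not\equiv0$ because $(\beta_{ij})$ is invertible. On a box where $q\ne0$, there is therefore a continuous $\psi$ with

$$\psi\{\alpha(z_1)-\mu(\mathbf z')\}=\log|q(\mathbf z')|-\log G_2'(z_1).$$

Suppose $\ell\neq0$. Then $\alpha$ and $\mu$ range independently over intervals, and the mixed differences of $\psi(\alpha-\mu)$ vanish. So $\psi$ is affine. The function $b=1/G_2'$ is then a constant multiple of $e^{\lambda\alpha}$ for some $\lambda$, which gives $b'=\lambda(b-l_2)$. Every solution of this equation has the form excluded by (N).

Hence $\ell=0$. Because the directions are unit vectors, $\tilde\gamma_1=\gamma_1$ and $\tilde z_1=z_1+\text{const}$. Regard $z_1$ as the response and apply induction on $k$. ∎

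### Proof of Proposition 5.1

*The partition.* For $y$ in the support of $\chi$ and $|\mathbf x|\le1$, all the $z_j$ lie in a fixed interval $[-R_1,R_1]$. Multiply each link by a fixed smooth cutoff in $z$ that equals 1 on this interval, and extend the product periodically.

Let $V_\Lambda$ be the de la Vallée Poussin mean in $z$. Its multiplier is 1 on frequencies up to $\Lambda$ and 0 from $2\Lambda$ on, and it is uniformly bounded on $L^\infty$. Put $D_1=V_1$ and $D_\Lambda=V_\Lambda-V_{\Lambda/2}$ for $\Lambda=2,4,\dots$. By (C2) and Jackson's inequality (DeVore and Lorentz 1993),

$$\|D_\Lambda G_j\|_\infty\lesssim\Lambda^{-t},\qquad\sup_z\|D_\Lambda G_j(z,\cdot)\|_{C^s}\lesssim1.$$

By Bernstein's inequality for trigonometric polynomials, the supremum norm of such a polynomial of degree at most $2\Lambda$ is controlled by its values at $O(\Lambda)$ equally spaced points. A $C^s$ ball in $d$ variables has log-covering number $O(\eta^{-d/s})$ at uniform accuracy $\eta$. Hence the possible functions $D_\Lambda G_j$ can be split into at most $\exp\{C\Lambda(\epsilon\Lambda^a)^{-d/s}\}$ sets of diameter at most $\epsilon\Lambda^a$. One set suffices for large $\Lambda$.

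Intersect these partitions over $j$ and $\Lambda$. Since $ad/s>1$, the logarithm of the number of cells is at most

$$C\epsilon^{-d/s}\sum_\Lambda\Lambda^{1-ad/s}\lesssim\epsilon^{-d/s}.$$

Also partition the directions into sets of diameter $\epsilon^{1/\min(s,1)}$. This adds $O\{1+\log(1/\epsilon)\}$ to the logarithm. Changing the directions within one set changes $F$ by $O(\epsilon)$ uniformly. We may therefore assume that $\theta$ and $\bar\theta$ have the same directions.

*Linearization.* Put $\delta_j=G_j-\bar G_j$ and $h=\epsilon^{1/(t+a)}$. Then $\|D_\Lambda\delta_j\|_\infty\lesssim\min(\epsilon\Lambda^a,\Lambda^{-t})$. Sum separately over $\Lambda\le1/h$ and $\Lambda>1/h$, using Bernstein's inequality for the derivative. This gives

$$\|\delta_j\|_\infty\lesssim h^t,\qquad\|\partial_z\delta_j\|_\infty\lesssim h^{t-1}.$$

Fix $\mathbf x$ and suppress the index arguments. The differences $e_j=z_j-\bar z_j$ and $e_{k+1}=F_\theta-F_{\bar\theta}$ are $O(h^t)$. They satisfy

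$$e_j=\delta_j(\bar z_{j-1})+\partial_z\bar G_j(\bar z_{j-1})\,e_{j-1}+O\big(h^{2t-1}+h^{t\min(t,2)}\big).$$

The remainder is $O(\epsilon)$, because $t\min(t,2)\ge2t-1\ge t+a$. Therefore

$$F_\theta-F_{\bar\theta}=\sum_{j=1}^{k+1}W_j\,\delta_j(\bar z_{j-1})+O(\epsilon),\qquad W_j=\prod_{i>j}\partial_z\bar G_i(\bar z_{i-1}).\tag{A.2}$$

*The linear terms.* Let $\varphi$ have unit $L^2$ norm and lie in the range of $\Pi_M$. The map $y\mapsto\bar z_{j-1}$ is bi-Lipschitz. Its derivative and $W_j$ are bounded in $C^{t-1}$. A change of variables gives

$$\int\chi\varphi W_j\,\delta_j(\bar z_{j-1})\,dy=\int\psi(z)\delta_j(z)\,dz,\qquad\psi=\frac{\chi\varphi W_j}{\partial_y\bar z_{j-1}}\circ\bar z_{j-1}^{-1},$$

where $\psi$ is supported in $[-R_1,R_1]$.

Choose $\nu\in(a,t-1)$. Multiplication by a $C^{t-1}$ function is bounded on the Sobolev space $H^\nu$. So is composition with a bi-Lipschitz map whose derivative is in $C^{t-1}$ (Triebel 1992, chap. 4). Hence $\|\psi\|_{L^2}\lesssim1$ and $\|\psi\|_{H^\nu}\lesssim M^\nu$.

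For $\Lambda\ge2$, the function $D_\Lambda\delta_j$ contains only frequencies above $\Lambda/2$. It follows that

$$\Big|\int\psi\,\delta_j\Big|\lesssim\sum_\Lambda\epsilon\Lambda^a\min\{1,(M/\Lambda)^\nu\}\lesssim\epsilon M^a.$$

Insert this in (A.2) and take the supremum over $\varphi$. ∎

### Proof of Theorem 5.1

We first check that Lemma A.1 applies to band $M$ with $\tau\lesssim M^{-3/2}$.

The functions $\chi1(Y\le\cdot)$ have uniformly bounded variation, so their $l$th Fourier coefficients are $O(1/|l|)$. Thus $K\lesssim M^{-1/2}$. The functions $\chi F_\theta(\cdot|\mathbf x)$ are uniformly Lipschitz, so $\|m_{M,\theta}(\mathbf x)\|_{L^2}\lesssim M^{-1}$. Thus $b\lesssim M^{-1}$.

For $M\ge2$, a function $\varphi$ in the range of $\Pi_M$ has a periodic primitive $\Phi$ with $\|\Phi\|_{L^2}\lesssim M^{-1}\|\varphi\|_{L^2}$. Integration by parts gives

$$\langle Z_M,\varphi\rangle=-\chi(Y)\Phi(Y)-\int_Y^\infty\chi'\Phi.$$

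The conditional density of $Y$ is at most $L^{k+1}$, so $\sigma^2\lesssim M^{-2}$. This bound is trivial for $M=1$.

Choose $a$ with $s/d<a<\min\{t-1,\,3s/(2d)\}$. Proposition 5.1 gives $\log|\mathcal N_M|\lesssim(M^a/\epsilon_M)^{d/s}$. By Lemma A.1 and the orthogonality of the bands,

$$E\|\hat F-F_\theta\|^2\lesssim\sum_{M\le n}\Big\{\epsilon_M^2+\frac{M^{ad/s-3/2}\,\epsilon_M^{-d/s}}n\Big\}+\sum_{M>n}M^{-2}\lesssim n^{-2s/(2s+d)}.$$

The sums are over powers of 2, and they converge because $ad/s<3/2$.

For the lower bound, take $P$ uniform on a cube. Take $G_j(z,\mathbf u)=z$ and $\gamma_j=0$ for $j\le k$. For $L\ge L_0$, the class then contains the models $Y=g(X_1,\dots,X_d)+N(0,1)$ with $\|g\|_{C^s}\le1$. On this subclass, $\|F_g-F_{g'}\|\ge c\|g-g'\|_{L^2(P)}$. Projecting an estimator of $F$ onto the subclass therefore gives an estimator of $g$ whose error is at most a constant times larger. The lower bound for $d$-variate regression (Stone 1982) completes the proof. ∎

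### Stability of the Layers

By a *chain* we mean a union of boundedly many equal cubes in a bounded part of $\mathbb R^{k+1}$, where the side length and the volumes of consecutive overlaps are bounded below. A single cube is a chain. So is the set $Q$ of Step 1, because consecutive centers differ by at most $\rho$ in each coordinate. As before, $J_j$ is the projection of the chain onto $z_{j-1}$.

**Lemma A.2.** *On a chain $Q$, let $e_0=0$ and $e_j=\Psi_j(z_{j-1},e_{j-1})$ for $j=1,\dots,k+1$ be square integrable. Suppose $\Psi_j(z,\cdot)$ is bi-Lipschitz, uniformly in $z$, on an interval containing the values of $e_{j-1}$. Then there are constants $c_j$, with $c_0=c_{k+1}=0$, such that*

$$\sum_{j=1}^{k+1}\|\Psi_j(\cdot,c_{j-1})-c_j\|_{L^2(J_j)}\lesssim r:=\|e_{k+1}\|_{L^2(Q)}.$$

*Proof.* Let $\mathbf z$ be uniform on one cube. Form $\tilde{\mathbf z}$ by drawing $z_0,\dots,z_{j-1}$ afresh and keeping the other coordinates. Then $e_j(\mathbf z)$ and $e_j(\tilde{\mathbf z})$ are independent copies. Because $z_j$ is shared,

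$$|e_j(\mathbf z)-e_j(\tilde{\mathbf z})|\lesssim|e_{j+1}(\mathbf z)-e_{j+1}(\tilde{\mathbf z})|.$$

Thus $\operatorname{var}(e_j)\lesssim\operatorname{var}(e_{j+1})$, and by descending induction $\operatorname{var}(e_j)\lesssim r^2$ on every cube.

Comparing on an overlap shows that the means of $e_j$ on consecutive cubes differ by $O(r)$. For $1\le j\le k$, let $c_j$ be the mean on the first cube. Then $\|e_j-c_j\|_{L^2(Q)}\lesssim r$ for $0\le j\le k+1$. Finally,

$$|\Psi_j(z_{j-1},c_{j-1})-c_j|\lesssim|e_{j-1}-c_{j-1}|+|e_j-c_j|.$$

Square this and integrate over the cubes. ∎

**Lemma A.3.** *Let $\bar\theta\in\Theta_\Gamma$, and let $Q$ be a chain in its coordinates.*

*(a) A function $f$ of the form (6), with any $\delta_j\in L^2(J_j)$, has a representation of the same form with $\sum_j\|\delta_j\|_{L^2(J_j)}\lesssim\|f\|_{L^2(Q)}$.*

*(b) Let $\theta\in\Theta_\Gamma$ and $r=\|F_\theta-F_{\bar\theta}\|_{L^2(Q)}$. The links of $\theta$ can be shifted, without changing $F_\theta$, so that $\delta_j=G_j-\bar G_j$ satisfies on $J_j$*

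$$\|\delta_j\|_{L^2}\lesssim r,\qquad\|\delta_j\|_\infty\lesssim r^{4/5},\qquad\|\delta_j'\|_\infty\lesssim r^{2/5}.$$

*Wherever $z_{j-1}\in J_j$ for all $j$,*

$$\Big|F_\theta-F_{\bar\theta}-\sum_jW_j\delta_j(z_{j-1})\Big|\lesssim r^{2/5}\sum_j|\delta_j(z_{j-1})|.\tag{A.3}$$

*Proof.* For (a), apply Lemma A.2 with $\Psi_j(z,e)=\delta_j(z)+\bar G_j'(z)e$, so that $e_{k+1}=f$. Replacing $\delta_j$ by $\delta_j+c_{j-1}\bar G_j'-c_j$ leaves $f$ unchanged, because the added terms telescope.

For (b), use $\Psi_j(z,e)=G_j(z+e)-\bar G_j(z)$. These maps are bi-Lipschitz in $e$ on the relevant bounded sets, by (C2)–(C4). Replace $G_j$ by $G_j(\cdot+c_{j-1})-c_j$. This leaves $F_\theta$ unchanged and gives the $L^2$ bound. The two supremum bounds are the interpolation inequalities for a function with a Lipschitz derivative.

With the shifted links, Taylor's formula gives

$$e_j=\delta_j(z_{j-1})+\{\bar G_j'(z_{j-1})+\delta_j'(z_{j-1})\}e_{j-1}+O(e_{j-1}^2).$$

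Also $|e_j|\lesssim\sum_{i\le j}|\delta_i(z_{i-1})|\lesssim r^{4/5}$. Induction on $j$ gives (A.3). ∎

### Proof of Theorem 5.2

Let $F$ be the true function. Choose $\Gamma_*\in\mathcal G$ within $n^{-1/2}$ of the true directions. Let $F_*$ have the true links and the directions $\Gamma_*$. Then $|F-F_*|\lesssim n^{-1/2}$ everywhere. We show that

$$E\|\hat F_{\Gamma_*}-F\|^2\lesssim n^{-1}.\tag{A.4}$$

The theorem then follows by applying Lemma A.1 to Step 4, since $\log|\mathcal G|\lesssim\log n$.

*The norms.* For $\Gamma=\Gamma_*$, define

$$\langle f,g\rangle_{\mathbf x}=\int1\{\mathbf z(y,\mathbf x)\in Q\}fg\,dy,\qquad\|f\|_P^2=E\|f\|_{\mathbf X}^2,$$

where the expectation is over $\mathbf X$ only. By (5), $|v_j|\le(L+1)\rho$ on $Q$. Write $\mathbf x=\Gamma(\Gamma^\top\Gamma)^{-1}\mathbf v+\mathbf x^\perp$, with $\mathbf x^\perp$ orthogonal to the columns of $\Gamma$. On $Q$ the first term has norm at most $1/(2L)$. Integrating (C5) over $|\mathbf x^\perp|\le1/(2L)$ gives, for every function $f$ of $(y,\mathbf v)$,

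$$\|f\|_{L^2(Q)}\lesssim\|f\|_P.\tag{A.5}$$

For $|\mathbf x|\le1$, we have $z_{j-1}\in J_j$ for all $j$ whenever $y\in I$ or $\mathbf z\in Q$. For fixed $\mathbf x$, the map $y\mapsto z_{j-1}$ has slope at least $L^{-k}$. Hence the $L^2(dy)$ norm of $\delta_j(z_{j-1})$ over these values of $y$ is $O(\|\delta_j\|_{L^2(J_j)})$. Lemma A.3(a) and (A.5) now give

$$\|f\|_*+\sup_{|\mathbf x|\le1}\|f\|_{\mathbf x}\lesssim\|f\|_P\qquad(f\in\mathcal V).\tag{A.6}$$

The constant does not depend on the dimension of $\mathcal V$. This is the source of the parametric rate.

*The bias.* Put $r=\|F_*-\bar F\|_{L^2(Q)}$. The net in Step 1 has accuracy $n^{-2/5}$ and log-cardinality $O(n^{1/5})$. By (A.5) and the tail bound in Lemma A.1,

$$Er^{14/5}\lesssim n^{-28/25}.$$

Apply Lemma A.3(b) to $F_*$, and approximate the resulting Lipschitz functions $\delta_j$ by step functions. This gives $f_0\in\mathcal V$ such that $\xi=F-\bar F-f_0$ satisfies

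$$\|\xi\|_*+\sup_{|\mathbf x|\le1}\|\xi\|_{\mathbf x}\lesssim r^{7/5}+n^{-1/2}.\tag{A.7}$$

*The stochastic error.* Condition on the first part of the sample, and let $n_2$ be the size of the second. Take a basis of $\mathcal V$ that is orthonormal for $\|\cdot\|_P$. The Gram matrices of $\langle\cdot,\cdot\rangle_{\mathbf X_i}$ are independent and positive semidefinite, with mean equal to the identity. Their norms are bounded by (A.6).

By the matrix Chernoff inequality (Tropp 2012), their average has smallest eigenvalue at least $1/2$, except with probability at most $(k+1)ne^{-cn}$. Outside that exceptional event, the normal equations give

$$\|\hat f-f_0\|_P\le2\sup_{f\in\mathcal V,\ \|f\|_P=1}\ n_2^{-1}\sum_i\big\langle1(Y_i\le\cdot)-F+\xi,\,f\big\rangle_{\mathbf X_i}.$$

The functionals $f\mapsto\langle1(Y_i\le\cdot)-F,f\rangle_{\mathbf X_i}$ on the Euclidean space $\mathcal V$ are independent and centered. Their norms are bounded, again by (A.6). So the expected squared norm of their average is $O(1/n)$. The contribution of $\xi$ is bounded by (A.6) and (A.7).

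Consequently, the expectation of $\|\bar F+\hat f-F\|_*^2$, restricted to the good event, is $O(n^{-1}+Er^{14/5})=O(n^{-1})$. Step 3 at most doubles the error and adds $O(n^{-1/2})$. On the exceptional event the loss of $\hat F_{\Gamma_*}$ is at most the length of $I$. This proves (A.4). ∎

### Proof of Theorem 5.3

We need a quantitative form of Proposition 1.1.

**Lemma A.4.** *Under the conditions of Theorem 5.3, there is a $c>0$ such that $\|F_\theta-F_{\theta_0}\|\ge c|\Gamma-\Gamma_0|$ for all $\theta\in\Theta_0$.*

*Proof.* Suppose instead that $\|F_{\theta_m}-F_{\theta_0}\|=o(\tau_m)$ along a sequence, where $\tau_m=|\Gamma_m-\Gamma_0|>0$. By the Arzelà–Ascoli theorem, we may assume that the directions converge and that the links converge in $C^1$ on compact sets. By (C5), the limit represents $F_{\theta_0}$ on an open set. Proposition 1.1 gives $\tau_m\to0$.

Take a small cube $Q$ in the coordinates of $\theta_0$, centered at $\mathbf z(b,0)$ for an interior point $b$ of $I$. Let $F_m^0$ have the links of $\theta_m$ and the directions $\Gamma_0$. Then $\|F_m^0-F_{\theta_0}\|_{L^2(Q)}=O(\tau_m)$. Lemma A.3(b) gives, in $L^2(Q)$,

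$$F_m^0-F_{\theta_0}=\sum_jW_j\delta_{jm}(z_{j-1})+o(\tau_m),\qquad\|\delta_{jm}\|_{L^2}=O(\tau_m).$$

It also shows that the weights of $F_m^0$ converge uniformly on $Q$ to the weights $W_j$ of $\theta_0$. Hence

$$F_{\theta_m}-F_m^0=-\sum_{j\le k}W_j(\gamma_{jm}-\gamma_j)^\top\mathbf x+o(\tau_m).$$

Add the two expansions, divide by $\tau_m$, and take weak limits along a subsequence. We obtain $\delta_j\in L^2$ and vectors $\eta_j$, not all zero, such that

$$\sum_{j=1}^{k+1}W_j\delta_j(z_{j-1})=\sum_{j=1}^kW_j\,\eta_j^\top\mathbf x\tag{A.8}$$

for almost all $\mathbf z\in Q$ and almost all small $\mathbf x^\perp$. Because the directions have unit length, $\eta_j\perp\gamma_j$. We obtain a contradiction by showing that each $\eta_j$ is a multiple of $\gamma_j$.

The functions $W_1,\dots,W_k$ are linearly independent. Indeed, for $j<k$, $W_j$ varies with $z_j$ by (N), while $W_{j+1},\dots,W_k$ do not. Varying $\mathbf x^\perp$ in (A.8) therefore gives $\eta_j^\top\mathbf x=\sum_ic_{ji}v_i$ for some constants $c_{ji}$.

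By (5), $W_jv_j=W_jG_j(z_{j-1})-W_{j+1}G_{j+1}'(z_j)z_j$. So the diagonal terms can be absorbed into the left side of (A.8). It remains to show that if all $c_{jj}$ vanish, then all $c_{ji}$ vanish. We use induction on $k$, the case $k=1$ being trivial.

Let $\Delta$ denote the difference between two values of $z_0$. Then (A.8) gives

$$W_1\,\Delta\delta_1=\Delta G_1\sum_{j=2}^kc_{j1}W_j,\qquad \Delta G_1\ne0.$$

By linear independence, $c_{j1}=0$ for $j\ge2$ and $\delta_1$ is constant. Since $W_1=W_2G_2'(z_1)$, this constant can be absorbed into $\delta_2$.

With $\mathbf z'=(z_2,\dots,z_k)$, write

$$\eta_1^\top\mathbf x=c_{12}G_2(z_1)+\mu(\mathbf z'),\qquad\mu=-c_{12}z_2+\sum_{i\ge3}c_{1i}v_i.$$

After division by $W_2$, equation (A.8) takes the form

$$\zeta(z_1)=G_2'(z_1)\mu(\mathbf z')+G_2(z_1)q_1(\mathbf z')+q_2(\mathbf z')$$

for some functions $\zeta,q_1,q_2$. By (N), the functions $1,G_2,G_2'$ are linearly independent on every interval. Taking differences in $\mathbf z'$ shows that $\mu$ is constant. Since $z_2,v_3,\dots,v_k$ are coordinates for $\mathbf z'$, all $c_{1i}$ vanish.

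What is left is (A.8) for the last $k-1$ linear components, with $z_1$ as the response. The induction hypothesis completes the proof. ∎

*The rate.* Condition on the first two parts of the sample, and put $r_\Gamma=\|\hat F_\Gamma-F_{\theta_0}\|$. By (A.4), $nr_{\Gamma_*}^2\le T/16$ except with probability $O(1/T)$. On that event, (A.1) gives $\Delta_n(\hat F_{\Gamma_*})\le T/(4n)$ except with probability $2e^{-cT}$.

If $nr_\Gamma^2\ge T$, then (A.1) and Lemma A.4 give

$$\Pr\{\Delta_n(\hat F_\Gamma)<T/(2n)\}\le2e^{-cnr_\Gamma^2}\le2\exp(-c'T-c'n|\Gamma-\Gamma_0|^2).$$

Because $\mathcal G$ is $n^{-1/2}$-separated, these bounds sum to $O(e^{-c'T})$, uniformly in $n$. Thus $nr_{\hat\Gamma}^2=O_P(1)$. Lemma A.4 then gives the rate for $\hat\Gamma$.

*The dimension.* There are $n^{O(1)}$ candidates over all working dimensions. By (A.1), each candidate $g$ satisfies

$$\tfrac12\|g-F_{\theta_0}\|^2-O_P(\log n/n)\le\Delta_n(g)\le\tfrac32\|g-F_{\theta_0}\|^2+O_P(\log n/n),$$

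uniformly in $g$. Hence no $q>k$ improves on $CV(k)$ by more than $O_P(\log n/n)$, which is smaller than the added penalty.

For $q<k$, the distances $\|g-F_{\theta_0}\|$ are bounded away from zero. Otherwise, compactness would express $F_{\theta_0}$ on an open set as a function of $y$ and $q$ indices, contrary to Proposition 1.1. Therefore $\Pr(\hat k=k)\to1$. ∎

### Proof of Corollary 5.1

Build a chain $Q$ as in Step 1, in the coordinates of $\theta_0$. Make it long enough that each $J_j$ contains $[-R_0,R_0]$ and all values of $z_{j-1}$ for $|y|,|\mathbf x|\le R_0$. Choose $A_0$ so that $J_1\subset[-A_0,A_0]$.

Replacing $\hat\Gamma$ by $\Gamma_0$ changes $\hat F$ by $O_P(n^{-1/2})$, uniformly on bounded sets of $\mathbf x$. By Theorem 5.3 and (C5), the resulting function is within $O_P(n^{-1/2})$ of $F_{\theta_0}$ in $L^2(Q)$. Lemma A.3(b) gives the bound for the links. Inequality (A.3) and the changes of variables $y\mapsto z_{j-1}$ give the uniform bound. ∎
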